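# On Learning Monotone DNF under Unbounded Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio's algorithm learns monotone $2^{O(\sqrt{\log n})}$-term DNF under product distributions whose biases are bounded away from 0 and 1. We show that without this bound, the statistical query complexity is exponential in a power of the number of terms. Under every product distribution, monotone $t$-term DNF, and indeed all $t$-gate circuits which compute monotone functions, can be learned to error $\epsilon$ in time $2^{O(t^2)}\mathrm{poly}(n/\epsilon)$. Conversely, for any fixed $0<\alpha<1$, no polynomial statistical query algorithm learns monotone $(\log n)^{\omega(1)}$-term DNF to error $n^{-\alpha}$ when each bit is 0 with probability $n^{-\alpha}$. For constant error and any fixed depth $d\ge3$, we locate the threshold for polynomial statistical query learning at $\log n$ gates, up to a power of $\log\log n$.

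## 1 Introduction

A *monotone $t$-term DNF* is an OR of $t$ conjunctions of unnegated variables. Such formulas are a basic test case for Valiant's PAC model [22], and most progress on them has been made under product distributions. The fastest algorithms require the distribution to be *constant-bounded*, meaning that each $\Pr[x_i=1]$ is bounded away from 0 and 1. Long terms are then almost never satisfied, so the target essentially depends on few variables. If the variables are nearly always 1, a single term may depend on all of them and this reasoning fails.

This paper asks whether the restriction is a defect of the method or a feature of the problem. *How many terms can be learned in polynomial time under all product distributions?*

### 1.1 Previous Work

Following Sakai and Maruoka [19] and Bshouty and Tamon [6], Servedio [20] learned monotone $2^{O(\sqrt{\log n})}$-term DNF to constant error in polynomial time under constant-bounded product distributions. He did the same for depth $d$ circuits of size $2^{O((\log n)^{1/(d+1)})}$ which compute monotone functions. His DNF bound is stated for all product distributions, but its exponent grows with the inverse square of the smallest bias. Feldman [10] improved the constant-bounded running time to $\mathrm{poly}(n,(t\log(t/\epsilon))^{\log(t/\epsilon)})$.

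For arbitrary biases, Valiant's algorithm takes time $n^{O(t)}$, and the polynomial regression of Blais, O'Donnell and Wimmer [1] takes time $n^{O(\log t)}$ for constant error. We know of no earlier polynomial time algorithm which handles all monotone $t$-term DNF and all product distributions for any $t=\omega(1)$.

On the negative side, Feldman, Lee and Servedio [11] proved a superpolynomial statistical query (SQ) lower bound for monotone depth 3 formulas of size $n^{o(1)}$. Foroughmand-Araabi and Goliaei [12] recently proved one for monotone DNF with $n^{o(1)}$ terms at constant error. Both results concern the uniform distribution, where the dependence on size is only quasipolynomial. Daniely and Vardi [9] used local pseudorandom generators to show that non-monotone DNF with $n^{\epsilon}$ terms are hard under a biased product distribution.

### 1.2 Our Results

We show that for SQ algorithms with running time $\mathrm{poly}(n/\epsilon)$, the answer to our question is polylogarithmic. Under every product distribution $O(\sqrt{\log n})$ terms can be learned (Theorem 4), and under a single fixed product distribution $(\log n)^{\omega(1)}$ terms cannot (Theorem 15). Under constant-bounded distributions, by contrast, known techniques learn $2^{(\log n)^{1/5}}$ terms in time $\mathrm{poly}(n/\epsilon)$, as we explain in Section 5.4.

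For constant error we learn depth $d$ circuits with $O(\log n/(\log\log n)^{d-1})$ gates which compute monotone functions (Theorem 7). This is nearly optimal for $d\ge3$, since monotone depth 3 circuits with $\omega(\log n)$ gates cannot be learned with any constant advantage (Theorem 10). Our lower bounds are unconditional but apply only to SQ algorithms. The one for DNF requires inverse polynomial error.

Our algorithm replaces the search for *important* variables in [20] by a search for *interchangeable* ones. Monotonicity lets us test whether a rare value of $x_u$ makes a rare value of $x_v$ redundant. Merging such variables leaves a problem of small dimension.

For the lower bounds we give each variable a secret key and let the label depend on the sum of the keys of the zeros in the input. Encoding a tuple by the zeros of a biased input follows [9], and placing a hard function on one slice of a monotone function follows [8, 11]. This suffices at depth 3, where $O(\log n)$ gates can count a constant number of zeros exactly.

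A small DNF sometimes mistakes two zeros with equal keys for one. This leaks just the kind of information which our algorithm exploits. Our main construction cancels the leak exactly. For each $j$ in turn, it adds gadgets which have no effect on inputs with fewer than $j$ zeros and which remove the low-degree dependence on the keys when there are $j$ zeros. Low-degree parts are also cancelled, by other means, in [7, 12]. The difficulty here is that polylogarithmically many terms must cancel a large polynomial number of statistics.

Section 2 contains preliminaries and Section 3 gives the algorithms. Sections 4 and 5 prove the lower bounds for depth 3 circuits and for DNF.

## 2 Preliminaries

Boolean functions take values in $\{0,1\}$ unless we say otherwise. Circuits have AND and OR gates of unbounded fanin, with negations at the inputs. The *size* of a circuit is its number of gates. It has *depth* $d$ if its gates form $d$ alternating layers, with literals feeding only the first. A product distribution $\mathcal D$ has arbitrary parameters $\mu_i=\Pr[x_i=1]\in[0,1]$.

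### 2.1 The Learning Model

In Kearns's model [14], the learner submits a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance $\tau$. It receives $E_{\mathcal D}[\psi(x,f(x))]$ to within $\pm\tau$. It *learns a class to error $\epsilon$* if, for every target $f$ in the class and every valid oracle, with probability at least $2/3$ its hypothesis $H$ has $\Pr_{\mathcal D}[H\ne f]\le\epsilon$. It has *complexity* $Q$ if it makes at most $Q$ queries, each of tolerance at least $1/Q$.

Our time bounds also bound $1/\tau$ and the time to evaluate a query. They therefore give PAC algorithms which use random examples only [14].

We assume that the learner knows $\mathcal D$. This costs nothing. If each $\mu_i$ is estimated to within $\tau/4n$, the estimated distribution is within total variation distance $\tau/4$ of $\mathcal D$, and query values change by at most $\tau/2$.

### 2.2 Immune Functions and Perfect Hashing

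Let $\Sigma$ be a finite set and let $F:\Sigma^j\to\mathbb R$. For $S\subseteq[j]$, write $E_SF$ for the conditional expectation of $F$ given the coordinates in $S$, under the uniform distribution. Following Siegenthaler [21], we call $F$ *$r$-immune* if $E_SF=E[F]$ whenever $|S|\le r$.

The orthogonal projection onto the span of the functions of at most $r$ coordinates is
$$\Pi_r=\sum_{|T|\le r}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}E_S \tag{1}$$
(see [17], Section 8.3). Thus $\Pi_r$ is a signed sum of at most $3^j$ operators $E_S$ with $|S|\le r$, and $E_S\Pi_r=E_S$ for each such $S$.

**Fact 1** *If $V$ is $2r$-immune with mean 1 and $\varphi$ is in the range of $\Pi_r$, then $E_S(V\varphi)=E_S\varphi$ for all $|S|\le r$.*

Indeed, if $\varphi$ depends only on a set $T$ of at most $r$ coordinates, then $E_S(V\varphi)=E_S(\varphi\,E_{S\cup T}V)=E_S\varphi$.

We also use perfect hash families [13]. A random choice of maps and a union bound give the following.

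**Fact 2** *For fixed $j$ there are $O(\log n)$ maps $[n]\to[j]$ such that every $j$-element subset of $[n]$ is mapped bijectively by at least one of them.*

## 3 Learning under Arbitrary Product Distributions

Throughout this section $f$ is a monotone function computed by a circuit of size $M\ge2$. Let $q_i=\min(\mu_i,1-\mu_i)$, and choose $y_i\in\{x_i,1-x_i\}$ so that $\Pr[y_i=1]=q_i$. We regard $f$ as a function of $y$. It is nondecreasing or nonincreasing in each $y_i$.

### 3.1 Identifying Interchangeable Variables

We call the algorithm of the next lemma `FindBlocks`.

**Lemma 3** *Given $0<\eta<1/2$, an SQ algorithm running in time $\mathrm{poly}(n/\eta)$ finds disjoint sets $B_1,\dots,B_R\subseteq[n]$ with $R=O(4^M\log(n/\eta))$ and the following property. Let $z_j=\bigvee_{i\in B_j}y_i$. There is a function $g(z)$, obtained from $f$ by replacing each $y_i$ with 0 or with some $z_j$, such that $\Pr[f(y)\ne g(z)]\le\eta$.*

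**Proof:** Let $q_0=\eta/2n$ and $\theta=\eta q_0^2/(18n^3)$. Call $i$ *active* if $q_i\ge q_0$. For distinct active $u,v$, let $f_{ab}$ be $f$ with $(y_u,y_v)$ fixed to $(a,b)$, and put
$$\Delta(u,v)=\Pr[f_{11}\ne f_{10}]+\Pr[f_{11}\ne f_{01}].$$
Neither $f_{11}-f_{10}$ nor $f_{11}-f_{01}$ changes sign, so
$$\Delta(u,v)=|E f_{11}-Ef_{10}|+|Ef_{11}-Ef_{01}|.$$
Queries of tolerance $q_0^2\theta/4$ therefore estimate $\Delta(u,v)$ to within $\theta$. We join $u$ and $v$ by an edge if the estimate is at most $2\theta$. The blocks $B_j$ are the connected components of this graph on the active variables.

We first bound $R$. The *type* of $i$ records which gates read $y_i$ and which read $\overline{y}_i$. There are at most $4^M$ types. Let $\ell=\lceil\log_2(2/\theta)\rceil$, and let $u,v$ be active variables of a type which has at least $\ell+2$ active members. Except with probability $2^{-\ell}\le\theta/2$, some third member is 0. In that case, under each of the settings $11$, $10$ and $01$, every gate which reads this type receives both a 0 and a 1 from it. All gates then have the same values under the three settings. Hence $\Delta(u,v)\le\theta$ and $u,v$ are adjacent. It follows that $R\le4^M(\ell+1)$.

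Now let $y^u$ denote $y$ with coordinate $u$ set to 1. For an edge $uv$ we have $\Pr[f(y^u)\ne f(y^v)]\le\Delta(u,v)\le3\theta$. Summing along a path gives
$$\Pr[f(y^u)\ne f(y^v)]\le\xi:=3n\theta\qquad\text{for all $u,v$ in the same block.}\tag{2}$$

Fix a block $B$ and some $w\in B$. Since $y=y^u$ when $y_u=1$, inequality (2) implies
$$\Pr[y_B\ne0\text{ and }f(y)\ne f(y^w)]\le n\xi.\tag{3}$$
For $v\in B\setminus\{w\}$, the event $(y_w,y_v)=(1,0)$ has probability at least $q_0/2$. Conditioning (2) on this event shows that flipping $y_v$ changes $f(y^w)$ with probability at most $2\xi/q_0$.

Let $y'$ be $y$ with the coordinates in $B$ resampled. Each of them changes with probability at most $1/2$, so resampling them one at a time gives $\Pr[f(y^w)\ne f((y')^w)]\le n\xi/q_0$. Combining this with (3) for $y$ and for $y'$, we get
$$\Pr[y_B\ne0,\ y'_B\ne0,\ f(y)\ne f(y')]\le3n\xi/q_0.$$

Let $s_B$ be an independent copy of $y_B$ conditioned to be nonzero. The conditioning event has probability at least $q_0$. So replacing $y_B$ by $s_B$ whenever $y_B\ne0$ changes $f$ with probability at most $3n\xi/q_0^2$. This replacement preserves the distribution of $y$.

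Perform it on each block in turn, and then set all inactive variables to 0. The value of $f$ changes with probability at most $3n^2\xi/q_0^2+nq_0=\eta$. By averaging, the same bound holds for some fixed choice of the strings $s_B$. For this choice, take $g(z)=f(z_1s_{B_1},\dots,z_Rs_{B_R},0)$. ■

The function $g$ has a circuit no larger and no deeper than that of $f$, and the $z_j$ are independent. For any $c\ge1$, the inequality $\lambda^c\le(4c)^ce^{\lambda/4}$ with $\lambda=\ln(n/\eta)$ gives
$$(2R+1)^c\le2^{O(Mc)}\,c^c\,(n/\eta)^{1/4}.\tag{4}$$

### 3.2 The Learning Algorithm

The algorithm `LearnUnbounded` combines `FindBlocks` with Rivest's method for decision lists [18].

- Run `FindBlocks` with parameter $\eta$. Let $\mathcal C$ be the set of conjunctions of at most $M$ literals over $z$, including the empty conjunction. Begin with an empty decision list.
- For each unused $C\in\mathcal C$ and each bit $b$, estimate to within $\eta$ the probability that an example reaches the end of the current list, satisfies $C$, and has label different from $b$. Append any rule "if $C$ then $b$" whose estimate is at most $2\eta$.
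- Repeat the previous step until the empty conjunction is appended, and output the list.

### 3.3 Learning Monotone $O(\sqrt{\log n})$-term DNF

We first check that $g$ is a decision list over $\mathcal C$, by an argument of Blum and Singh [4]. For each gate, consider the clause stating that some literal read by the gate has the controlling value (0 for AND, 1 for OR). The set of true clauses determines $g$. List all sets of clauses in order of decreasing size. The first set whose clauses are all true is exactly the set of true clauses. Finally, the statement that all clauses in a given set are true is an OR of members of $\mathcal C$.

At any stage of the algorithm, consider the first rule in this list for $g$ whose conjunction is unused. It agrees with $g$ on every example which reaches the end of the current list and satisfies the conjunction. Its estimate is therefore at most $2\eta$, so the algorithm never gets stuck.

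Each appended rule contributes error at most $3\eta$, for a total of at most $3\eta(2R+1)^M$. By (4) this is at most $\epsilon$ for a suitable $\eta=(\epsilon/n)^22^{-O(M^2)}$. We have shown:

**Theorem 4** *Under every product distribution,* `LearnUnbounded` *learns size $M$ circuits which compute monotone functions to error $\epsilon$ in time $2^{O(M^2)}\mathrm{poly}(n/\epsilon)$.*

**Corollary 5** *Monotone $O(\sqrt{\log n})$-term DNF can be learned in time $\mathrm{poly}(n/\epsilon)$ under every product distribution.*

### 3.4 Learning Small Constant-Depth Circuits

For constant depth and constant error we do better by following `FindBlocks` with the low-degree algorithm of Linial, Mansour and Nisan [16]. In this subsection $f$ and $g$ take values $\pm1$. The *influence* of a variable is the probability that flipping it changes the function. We need the following result ([5]; see also [17], Section 4.5).

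**Lemma 6 (Boppana)** *Under the uniform distribution, the influences of a depth $d$, size $M$ circuit sum to $O(\log M)^{d-1}$.*

Let $p_j$ be the probability of the less likely value of $z_j$, and let $I_j$ be the influence of $z_j$ on $g$ under the distribution of $z$. We can sample $z$ in two steps. First leave each $z_j$ free with probability $2p_j$, and otherwise fix it to its more likely value. Then assign the free variables uniformly. The expected sum of influences of the restricted circuit is $\sum_j2p_jI_j$, and Lemma 6 bounds this quantity.

Let $\phi_A$ be the orthonormal Fourier basis for the distribution of $z$, and let $\tilde g(A)=E[g\phi_A]$. The standard formula for influences [6] gives
$$\sum_A|A|\,\tilde g(A)^2=\sum_j4p_j(1-p_j)I_j=O(\log M)^{d-1}.$$
So for fixed $d$ and $\epsilon$ there is a $c=O((\log M)^{d-1})$ with $\sum_{|A|>c}\tilde g(A)^2\le\epsilon/2$.

For $|A|\le c$ we estimate $\tilde g(A)$ by querying $\sqrt\eta\,f\phi_A\mathbf 1[|\phi_A|\le\eta^{-1/2}]$ with tolerance $\eta$ and dividing by $\sqrt\eta$. The tolerance contributes error at most $\sqrt\eta$. Using $f$ in place of $g$ contributes at most $2\sqrt\eta$. Truncation contributes at most $\sqrt\eta$, because $E[\phi_A^2]=1$.

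By Parseval's identity, the sign of the estimated expansion differs from $f$ with probability at most $16\eta(R+1)^c+\epsilon/2+\eta$. By (4) this is at most $\epsilon$ for a suitable $\eta=n^{-1}2^{-O(Mc)}$. This proves:

**Theorem 7** *Fix $d\ge2$ and $\epsilon>0$. Under every product distribution, an SQ algorithm learns depth $d$, size $M$ circuits which compute monotone functions to error $\epsilon$ in time $2^{O(M(\log M)^{d-1})}\mathrm{poly}(n)$.*

**Corollary 8** *For constant $\epsilon$ the time is polynomial when $M=O(\log n/(\log\log n)^{d-1})$. In particular, this covers monotone $O(\log n/\log\log n)$-term DNF.*

## 4 Lower Bounds under Biased Distributions

For the rest of the paper fix $0<\alpha<1$ and an integer $s\ge1$. Let
$$q=n^{-\alpha},\qquad r=\lceil3s/\alpha\rceil,$$
and let $\mathcal D_\alpha$ be the product distribution with $\Pr[x_i=0]=q$ for all $i$. We assume that $n$ is sufficiently large.

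### 4.1 A Statistical Query Lemma

Our targets depend on the first $n_0=O(1/q)$ variables. Let $Z(x)=\{i\le n_0:x_i=0\}$. A *keyed family* is a family of Boolean functions $f_h$, indexed by $h\in\Sigma^{n_0}$, such that $f_h(x)$ depends on $h$ only through the *keys* $h_i$ with $i\in Z(x)$. Let $p(x)=E_h[f_h(x)]$ for uniform $h$. We call $x$ *hidden* if $h\mapsto f_h(x)$ is $r$-immune.

The next lemma is a version of the second moment argument of Blum *et al.* [3].

**Lemma 9** *Suppose that $x\sim\mathcal D_\alpha$ is hidden with probability $1-o(n^{-s})$. Then no SQ algorithm of complexity $n^s$ learns the family to error less than $E[\min(p(x),1-p(x))]-n^{-s}$.*

**Proof:** Let $\tau=n^{-s}$. For $g:\{0,1\}^n\to[-2,2]$, put $X_g(h)=E_x[g(x)(f_h(x)-p(x))]$. The inputs which are not hidden contribute at most $\tau/2$ to $|X_g|$.

Suppose that $x,x'$ are hidden and that $S=Z(x)\cap Z(x')$ has at most $r$ elements. Given the keys in $S$, the variables $f_h(x)-p(x)$ and $f_h(x')-p(x')$ are independent with mean zero. So the contribution of the hidden inputs to $X_g$ has second moment at most
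$$4\Pr_{x,x'}[|Z(x)\cap Z(x')|>r]\le4(n_0q^2)^{r+1}=O(n^{-3s-\alpha}).$$
Hence $\Pr_h[|X_g|>\tau]=O(n^{-s-\alpha})$.

The *reference answer* to a query $\psi$ is $E_x[\psi(x,0)+g(x)p(x)]$, where $g(x)=\psi(x,1)-\psi(x,0)$. It differs from the true value by $X_g(h)$. The oracle returns it whenever it is valid, and returns the true value otherwise.

Fix the learner's random bits. The reference answers determine at most $n^s$ queries and a hypothesis $H$, all independent of $h$. By a union bound, with probability $1-o(1)$ over $h$ all these answers are valid and $|X_{1-2H}|\le\tau$. The learner then outputs $H$, whose error is
$$E[H+(1-2H)p]+X_{1-2H}\ \ge\ E[\min(p,1-p)]-\tau.$$
Averaging over the random bits completes the proof. ■

### 4.2 Monotone Circuits of Depth Three

Let $k=r+1$, let $P$ be a large constant, and let $\Sigma=\mathbb Z_P$. Put $\lambda=P^{-2}$ and $\kappa=e^{-\lambda}\lambda^k/k!$. Take $b=\lceil(P\ln2)/\kappa\rceil$ disjoint groups of $\lfloor\lambda/q\rfloor$ variables each. Define $f_h(x)=0$ exactly when some group contains $k+1$ zeros, or contains $k$ zeros whose keys sum to 0.

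By Fact 2, the second condition for a given group can be written as
$$\bigvee_{\pi}\ \bigvee_{a_1+\dots+a_k=0}\ \bigwedge_{\nu=1}^k\ \bigvee_{i:\ \pi(i)=\nu,\ h_i=a_\nu}\overline x_i,$$
where $\pi$ ranges over $O(\log n)$ maps and $i$ ranges over the group. The first condition has the same form, with maps to $[k+1]$ and no keys. By De Morgan's laws, $f_h$ has a monotone depth 3 circuit of size $O(\log n)$.

If some group has more than $k$ zeros, then $f_h(x)=0$ for all $h$. Otherwise let $W$ be the number of groups with exactly $k$ zeros. Given any $r$ keys, the $W$ sums are still independent and uniform. Thus every $x$ is hidden, and in the second case $p(x)=(1-1/P)^W$.

The first case has probability at most $b\lambda^{k+1}/(k+1)!=O(1/P)$. As $n\to\infty$, the number of groups with exactly $k$ zeros tends to a binomial variable with mean $P\ln2+O(1)$ and variance $O(P)$. By Chebyshev's inequality, taking $P$ large brings $E[\min(p,1-p)]$ arbitrarily close to $1/2$. Lemma 9 now yields:

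**Theorem 10** *For all $0<\alpha<1$, $s\ge1$ and $\gamma>0$ there is a constant $C$ such that, for large $n$, no SQ algorithm of complexity $n^s$ learns monotone depth 3 circuits of size $C\log n$ to error $1/2-\gamma$ under $\mathcal D_\alpha$.*

**Corollary 11** *If $M=\omega(\log n)$, then no SQ algorithm of polynomial complexity learns monotone depth 3 circuits of size $M$ with constant advantage under $\mathcal D_\alpha$.*

## 5 A Lower Bound for Monotone DNF

Now let $k=2r+1$ and $N=\lceil2ks/\alpha\rceil$. We construct a keyed family of monotone DNF in which every $x$ with $|Z(x)|\le N$ is hidden. All constants, including the exponents of polylogarithmic quantities, may depend on $r$ and $N$.

### 5.1 Tokens, Clauses and Tests

A *token* is a pair $(i,a)\in[n_0]\times\Sigma$, with *name* $i$ and *key* $a$. An input $x$ and a key vector $h$ determine the token set $\{(i,h_i):i\in Z(x)\}$. We only consider token sets in which the names are distinct.

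A *clause* is an arbitrary subset of $[n_0]\times\Sigma$, and it is satisfied by the token sets which meet it. A *CNF of size $m$* is an AND of at most $m$ clauses. By the distributive law, an OR of $c$ such CNFs is a CNF of size $m^c$. The negation of a CNF with clauses $T_1,\dots,T_t$ is
$$f_h(x)=\bigvee_{u=1}^t\ \bigwedge_{i:\ (i,h_i)\in T_u}x_i,\tag{5}$$
which is a keyed family of monotone $t$-term DNF. It therefore suffices to construct a CNF.

A *test of size $m$* is a Boolean function of an ordered tuple of names $(i_1,\dots,i_j)$ which is an AND of at most $m$ *conditions* of the form
$$i_1\in A_1\ \text{ or }\ \cdots\ \text{ or }\ i_j\in A_j.$$
The constant 1 is a test. We use two simple properties.

- **(T1)** If the keys of $j$ tokens are fixed, then a CNF of size $m$ becomes a test of size $m$ on their names.
- **(T2)** If $G$ is a test of size $m$, then $1-G$ is a sum of at most $m$ tests of size $m+j$.

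For (T2), split according to the first condition which fails. The failure of a condition is the AND of the $j$ conditions $i_\nu\notin A_\nu$.

### 5.2 The Keys

A key has one component for each *level* $j=k,\dots,N$. Let $\Sigma_j=\mathbb Z_{P_k}\times\dots\times\mathbb Z_{P_j}$ and $\Sigma=\Sigma_N$, and let $\Sigma_{k-1}$ be a single point. The *$j$-prefix* of a key is its projection to $\Sigma_j$. The *checksum* of $j$ keys is the sum of their level $j$ components.

The moduli $P_j$, which are chosen below, are multiples of $b=2\cdot6^N$. The next lemma lets a new level act only where the earlier levels are inactive, without disturbing any low-degree statistic.

**Lemma 12** *For $k\le j\le N$ there is a $2r$-immune function $V_j:(\Sigma_{j-1})^j\to[0,2]$ of mean 1 with the following property. It vanishes whenever, for some $k\le j'<j$, some $j'$ of its $j$ arguments have checksum divisible by $b$. The values of all the $V_j$ are multiples of $1/d_0$, for an integer $d_0$ which depends only on $r$ and $N$.*

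**Proof:** Reduce every component modulo $b$. The residues are independent and uniform, and they range over a space which depends only on $r$, $N$ and $j$. We construct $V_j$ on this space.

Let $U$ be the indicator of the event on which $V_j$ must vanish. Every checksum involves more than $2r$ arguments, so $E_SU\le2^N/b$ pointwise whenever $|S|\le2r$. By (1), every function $\varphi$ satisfies
$$\|\Pi_{2r}(U\varphi)\|_\infty\le3^N\cdot\frac{2^N}{b}\,\|\varphi\|_\infty=\tfrac12\|\varphi\|_\infty.$$
The linear system $\varphi=1+\Pi_{2r}(U\varphi)$ therefore has a unique solution, and this solution is rational. It satisfies $\|\varphi\|_\infty\le2$, and hence $\|\varphi-1\|_\infty\le1$.

Let $V_j=(1-U)\varphi$, so that $0\le V_j\le2$. Since $\varphi$ lies in the range of $\Pi_{2r}$, we have $\Pi_{2r}V_j=\varphi-\Pi_{2r}(U\varphi)=1$. Thus $E_SV_j=1$ whenever $|S|\le2r$. ■

We now fix the parameters. Let $L=O(\log n)$ be large enough that Fact 2 holds with $L$ maps for each $j\le N$. Let $c=N^{N+1}$, which bounds the number of nonempty tuples of length at most $N$ over a set of size $N$. Define
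$$m_{k-1}=1,\qquad m_j=m_{j-1}^{\,c}+2N+N!\,L,\qquad m=m_N,\qquad K=2bLm,$$
$$\eta_j=K^{\,j-N-1},\qquad\rho_j=6^N\eta_{j-1},\qquad P_j=d_0K^N|\Sigma_{j-1}|^j.$$
Since $N$ is constant, $m$, $K$ and $|\Sigma|$ are polylogarithmic in $n$.

For $k\le j\le N$ we have $\eta_j\le1/b$. We may therefore fix a set $O_j\subseteq\mathbb Z_{P_j}$ consisting of exactly $\eta_jP_j$ multiples of $b$. We call the checksums in $O_j$ *open*.

### 5.3 The Construction

For $j=k,\dots,N$ in turn, we define a *gadget* $\Gamma_{\mathbf a}$ for each tuple $\mathbf a=(a_1,\dots,a_j)\in(\Sigma_j)^j$. The gadgets will have two properties.

- **(G1)** $\Gamma_{\mathbf a}$ is a CNF of size $m_j$ whose clauses depend only on names and $j$-prefixes.
- **(G2)** If $\Gamma_{\mathbf a}$ accepts a token set, then the checksum of $\mathbf a$ is open, and the set contains $j$ distinct tokens with $j$-prefixes $a_1,\dots,a_j$.

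Let $F_j$ be the OR of all gadgets of levels at most $j$, with $F_{k-1}=0$. Suppose that the levels below $j$ have been defined.

**The leak.** For $\mathbf u\in(\Sigma_{j-1})^j$ and a tuple $\mathbf i$ of $j$ distinct names, let $F(\mathbf u,\mathbf i)$ be the value of $F_{j-1}$ on tokens with these prefixes and names. Once $\mathbf u$ is fixed, (G2) shows that at most $c$ gadgets can accept. By (T1), $F(\mathbf u,\cdot)$ is then a test of size $m_{j-1}^c\le m$.

Call $\mathbf u$ *live* if, for some $k\le j'<j$, some $j'$ of its $j$ positions have an open checksum. If $\mathbf u$ is not live, then $F(\mathbf u,\cdot)=0$ by (G2). If $\mathbf u$ is live, then $V_j(\mathbf u)=0$. Given any $r$ of its positions, a uniform $\mathbf u$ is live with probability at most $2^N\eta_{j-1}$, because every checksum still contains a free summand.

Apply $\Pi_r$ to $F$ in the variable $\mathbf u$, and omit from each average in (1) the tuples which are not live. For each $\mathbf u$, this expresses $(\Pi_rF)(\mathbf u,\cdot)$ as a signed combination of tests of size $m_{j-1}^c$. The coefficients are multiples of $|\Sigma_{j-1}|^{-j}$, and their absolute values sum to at most $3^N2^N\eta_{j-1}=\rho_j$.

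**The correction.** In $\rho_j-(\Pi_rF)(\mathbf u,\cdot)$, rewrite each negative summand $-wG$ as $-w+w(1-G)$, and expand $1-G$ by (T2). The constant term remains nonnegative. The result is a nonnegative combination of tests with total weight at most $2m\rho_j$. Multiplying by $V_j(\mathbf u)$, we obtain
$$V_j(\mathbf u)\,\big(\rho_j-(\Pi_rF)(\mathbf u,\mathbf i)\big)=\sum_Gw_{\mathbf u}(G)\,G(\mathbf i)\qquad\text{for all }\mathbf i.\tag{6}$$
Here each $G$ is a test of size $m_{j-1}^c+N$. The weights $w_{\mathbf u}(G)$ are nonnegative multiples of $1/P_j$. They sum to at most $4m\rho_j=\eta_j/L$, and they all vanish if $\mathbf u$ is live.

For each $\mathbf u$ we can therefore choose a *table* which assigns *instructions* $(\ell,G)$, with $\ell\in[L]$, to some of the open checksums. We do this so that each instruction $(\ell,G)$ is assigned to exactly $w_{\mathbf u}(G)P_j$ checksums, and no checksum receives more than one instruction.

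**The gadgets.** Let $\pi_1,\dots,\pi_L:[n_0]\to[j]$ be the maps from Fact 2. Given $\mathbf a\in(\Sigma_j)^j$, let $\mathbf u$ be its tuple of $(j-1)$-prefixes, and look up the checksum of $\mathbf a$ in the table for $\mathbf u$. If there is no instruction, let $\Gamma_{\mathbf a}=0$.

Otherwise let the instruction be $(\ell,G)$. Let $G'$ be the test which requires both that $G$ holds and that none of $\pi_1,\dots,\pi_{\ell-1}$ is bijective on the names. Ruling out one map takes $j!$ conditions, one for each permutation of $[j]$. For $\nu\in[j]$ define the *cell*
$$B_\nu=\{(i,a):\ \pi_\ell(i)=\nu\text{ and the $j$-prefix of $a$ is }a_\nu\}.$$
The clauses of $\Gamma_{\mathbf a}$ are $B_1,\dots,B_j$, together with the clause $\bigcup_\nu\big(B_\nu\cap(A_\nu\times\Sigma)\big)$ for each condition $(A_1,\dots,A_j)$ of $G'$.

There are at most $m_j$ clauses and the cells are disjoint, so (G1) and (G2) hold. This completes level $j$. The definition also gives:

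- **(G3)** On exactly $j$ tokens, a gadget with an instruction accepts if and only if each cell contains one token and the names, listed in the order of their cells, pass $G'$.

### 5.4 Hardness of Monotone $(\log n)^{\omega(1)}$-term DNF

**Lemma 13** *Fix $j\le N$ distinct names. As a function of their keys, $F_N$ is $r$-immune. Its mean is 0 if $j<k$ and is $\rho_j$ otherwise.*

**Proof:** By (G2), no gadget of level above $j$ accepts. This settles the case $j<k$, so assume $j\ge k$.

Let $\pi_{\ell^*}$ be the first level $j$ map which is bijective on the names. List the names as $\mathbf i=(i_1,\dots,i_j)$ with $\pi_{\ell^*}(i_\nu)=\nu$. This order does not depend on the keys. Let $\mathbf a$ and $\mathbf u$ be the tuples of $j$-prefixes and $(j-1)$-prefixes of the keys in this order.

By (G3), a level $j$ gadget can accept only if its instruction has $\ell=\ell^*$ and its index is $\mathbf a$. So level $j$ accepts exactly when the table for $\mathbf u$ assigns to the checksum of $\mathbf a$ an instruction $(\ell^*,G)$ with $G(\mathbf i)=1$. This never happens when $F_{j-1}$ accepts, since then $\mathbf u$ is live and its table is empty.

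Let $|S|\le r$. Given $\mathbf u$ and the full keys in positions $S$, the checksum of $\mathbf a$ is uniform. The conditional probability that level $j$ accepts is therefore the right side of (6). Averaging over the remaining positions of $\mathbf u$ and applying Fact 1, we get
$$E_SF_N=E_SF+E_S\big(V_j\cdot(\rho_j-\Pi_rF)\big)=E_SF+\rho_j-E_S\Pi_rF=\rho_j.\qquad■$$

The function $F_N$ is an OR of polylogarithmically many CNFs, which is too many to multiply out. On any one small token set, however, only a constant number of them matter.

**Lemma 14** *There is a CNF of polylogarithmic size which agrees with $F_N$ on every set of at most $N$ tokens.*

**Proof:** For $Y\subseteq\Sigma$ with $|Y|\le N$, let $F_Y$ be the OR of those gadgets whose index consists of prefixes of keys in $Y$. There are at most $c$ such gadgets, so $F_Y$ is a CNF of size $m^c$. (An empty OR is the CNF with one empty clause.) Add to each clause of $F_Y$ all tokens whose key is outside $Y$. The AND of the resulting CNFs over all $Y$ has size at most $(|\Sigma|+1)^Nm^c$.

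Consider a set of at most $N$ tokens. If one of its keys is outside $Y$, then the CNF for $Y$ is satisfied. Otherwise that CNF equals $F_Y$, which equals $F_N$ by (G2). The second case occurs for at least one $Y$. ■

Let $f_h$ be the family obtained from this CNF by (5), with $n_0=\lceil q^{-1+1/(2k)}\rceil$. Then $n_0q=\Theta(q^{1/(2k)})$. By Lemmas 13 and 14, an input is hidden unless $|Z(x)|>N$, and
$$\Pr[|Z(x)|>N]\le(n_0q)^{N+1}=o(n^{-s}).$$

The event $|Z(x)|=k$ has probability $\Theta((n_0q)^k)=\Theta(n^{-\alpha/2})$. On this event $p(x)=1-\rho_k$, where $1/\mathrm{polylog}(n)\le\rho_k\le1/2$. Hence
$$E[\min(p,1-p)]\ge n^{-\alpha/2}/\mathrm{polylog}(n)>n^{-\alpha}+n^{-s}.$$
Applying Lemma 9, we have proved:

**Theorem 15** *For all $0<\alpha<1$ and $s\ge1$ there is a constant $C$ such that, for large $n$, no SQ algorithm of complexity $n^s$ learns monotone $(\log n)^C$-term DNF to error $n^{-\alpha}$ under $\mathcal D_\alpha$. In particular, if $t=(\log n)^{\omega(1)}$, then monotone $t$-term DNF cannot be learned under $\mathcal D_\alpha$ with complexity $\mathrm{poly}(n/\epsilon)$.*

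Suppose that an algorithm for all product distributions has complexity $T(t)(n/\epsilon)^a$, where $T$ is nondecreasing. Taking $\alpha=1/2$ and $s\ge2a+1$ in Theorem 15 gives $T((\log n)^C)\ge n$ for all large $n$. Together with Theorem 4 this yields:

**Corollary 16** *Monotone $t$-term DNF can be learned under all product distributions with SQ complexity $T(t)\cdot\mathrm{poly}(n/\epsilon)$ for $T(t)=2^{O(t^2)}$. Every bound of this form has $T(t)\ge2^{t^{\Omega(1)}}$.*

We remark that the bias is responsible for this hardness, as the following combination of known results shows. Let $\mathcal D$ be constant-bounded, let $t\le2^{(\log n)^{1/5}}$, and let $\eta$ be a large constant power of $\epsilon/n$. Estimate influences as in [20], discard long terms, and fix the variables of small influence. The target is then $\eta$-close to a $t$-term DNF of width $w=O(\log(n/\eta))$ on at most $tw$ known variables. Such a DNF is the sign of a polynomial of degree $O(\sqrt w\log t)$ [15], and so it is a halfspace over $(n/\eta)^{o(1)}$ monomials. The SQ algorithm of [2] learns this halfspace in time $\mathrm{poly}(n/\epsilon)$, using a tolerance much larger than $\eta$.

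## 6 Open Questions

The main case which we have not settled is DNF at constant error. Corollary 8 handles $O(\log n/\log\log n)$ terms, while Theorem 15 needs inverse polynomial error in order to make inputs with many zeros negligible. Can monotone $2^{O(\sqrt{\log n})}$-term DNF be learned to constant error in polynomial time under every product distribution?

The exponent $C$ in Theorem 15 grows with $s$. Is there a polynomial time algorithm for $(\log n)^C$ terms for every fixed $C$? It would also be interesting to improve the bound in Theorem 4 to $2^{O(M)}\mathrm{poly}(n/\epsilon)$, which would match Theorem 10, and to extend Theorem 15 beyond the SQ model under a standard cryptographic assumption.
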